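# A short proof of stability and convergence for the low-rank block-Thomas algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the stability and convergence theorem of Pnevmatikakis and Paninski (2012) for their low-rank block-Thomas algorithm. The theorem states that truncation at energy threshold $\theta$ perturbs the Hessian by $O(1-\theta)$, and that for $\theta$ near one the output is a descent direction for a convergent inexact Newton method. We bound each truncation error by matrices that do not depend on earlier truncations, so no estimate is propagated in time. The constants are explicit, and the contraction hypothesis of the original theorem is not needed.

## 1 Introduction

In a log-concave state-space model, the maximum a posteriori (MAP) path can be computed by Newton's method. For $T$ states of dimension $d$, each iteration solves a block-tridiagonal system at cost $O(d^3T)$, which is prohibitive for large $d$.

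When measurements are scarce, the filtering covariance is often close to a low-rank correction of the prior covariance. Paninski (2010) used this to accelerate the Kalman filter. Pnevmatikakis and Paninski (2012) carried the idea over to Newton directions with the low-rank block-Thomas (LRBT) algorithm, whose stability and convergence are their Theorem 3.4. They assume $\|D_t^{-1}E_t\|\le r<1$, where $D_t,E_t$ are blocks of the prior Hessian. Their argument assembles an approximate Hessian, compares it with the exact block-Thomas recursion, and transfers an error estimate from the inverse pivots to the pivots. Positive definiteness is established separately, and convergence is drawn from Eisenstat and Walker (1994). The algorithm is treated again by Pnevmatikakis et al. (2014).[^1]

In this paper we prove the theorem from one observation: truncation discards a positive semidefinite matrix. Whatever was discarded earlier, each pivot is therefore bounded by a diagonal block of the Hessian, and each low-rank correction by an inverse pivot of the prior. These two bounds control the error of a single step. Substituting the backward sweep into the forward sweep then gives the bound on the Hessian error. Positive definiteness, descent and the inexact Newton condition follow at once, and an elementary line-search estimate gives convergence.

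[^1]: Our comparison is with the argument printed in the 2012 proceedings, which defers details to a supplement. We did not have that supplement or the 2014 paper at hand.

## 2 Problem Setup

Let $\mathbf X=[x_1,\dots,x_T]\in\mathbb R^{dT}$ be the state path, and let

$$f(\mathbf X)=-\log p_X(\mathbf X)-\sum_{t=1}^T\log p_y(y_t\mid B_tx_t)$$

be the negative log-posterior, with gradient $\nabla$ and Hessian $H$. The prior $p_X$ is Markovian, the log-densities are concave and twice continuously differentiable, and $f$ has a minimizer $\mathbf X_{\rm MAP}$. Then[^2]

$$H=\begin{bmatrix}G_1&E_1^\top&&\\E_1&G_2&\ddots&\\&\ddots&\ddots&E_{T-1}^\top\\&&E_{T-1}&G_T\end{bmatrix},\qquad G_t=D_t+B_t^\top W_t^{-1}B_t, \tag{1}$$

where $W_t^{-1}\succ0$ is the Hessian of $-\log p_y(y_t\mid\cdot)$. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Euclidean and spectral norms. Terms containing $E_0$ or $E_T$ are omitted throughout.

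Replacing $G_t$ by $D_t$ in (1) gives the prior Hessian $P\succeq0$. Its pivots, or successive Schur complements, are

$$\tilde D_t=D_t-E_{t-1}\tilde D_{t-1}^{-1}E_{t-1}^\top. \tag{2}$$

The algorithm inverts these matrices, so it presupposes that they are nonsingular. Since $P\succeq0$, this means that $\tilde D_t\succ0$ for all $t$, and hence $H\succeq P\succ0$.

Fix any starting point $\mathbf X_0\ne\mathbf X_{\rm MAP}$ and let $S=\{f\le f(\mathbf X_0)\}$. This set is convex and compact, because $f$ is convex with a unique minimizer. By continuity there are positive constants $m,\Lambda,c$ such that, on $S$,

$$mI\preceq H\preceq\Lambda I,\qquad \max_t\,\|G_t\|^2\operatorname{tr}\tilde D_t^{-1}\le c. \tag{3}$$

These constants depend only on the model and on $S$.

[^2]: We let $E_t$ denote the $(t+1,t)$ block of $H$. This is the convention under which the recursions printed by Pnevmatikakis and Paninski perform block elimination. Their display (2) calls the same block $-E_t^\top$.

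## 3 Fast Inference

### 3.1 The Low-Rank Block-Thomas Algorithm

We restate the algorithm for a threshold $0<\theta\le1$. Our $C_t$ is the matrix called $\tilde M_t^{-1}$ in the original. Special structure in $D_t$ and $E_t$ matters only for the running time, and we assume none.

> **Algorithm 1** LRBT (Pnevmatikakis and Paninski, 2012, Alg. 2)
>
> **for** $t=1$ to $T$ **do**
>
> 1. Compute $\tilde D_t$ from (2).
> 2. Set $O_t=[\,B_t^\top\ \ E_{t-1}L_{t-1}\,]$ and $Q_t=\operatorname{blkdiag}\{W_t^{-1},\Sigma_{t-1}\}$, omitting the second blocks when $t=1$.
> 3. Set $Z_t=\tilde D_t^{-1}O_t(Q_t^{-1}+O_t^\top\tilde D_t^{-1}O_t)^{-1/2}$.
> 4. Keep the fewest leading singular values of $Z_t$ whose squares sum to at least $\theta\|Z_t\|_F^2$. Put these squares in the diagonal matrix $\Sigma_t$ and the left singular vectors in $L_t$.
> 5. With $C_t=\tilde D_t^{-1}-L_t\Sigma_tL_t^\top$, set $\tilde q_t=-C_t(\nabla_t+E_{t-1}\tilde q_{t-1})$.
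>
> **for** $t=T$ down to $1$ **do** $\ \tilde s_t=\tilde q_t-C_tE_t^\top\tilde s_{t+1}$.

The retained singular values are nonzero, so $Q_t\succ0$ and every step is defined. By step 4, the discarded part $R_t=Z_tZ_t^\top-L_t\Sigma_tL_t^\top$ satisfies

$$R_t\succeq0,\qquad \operatorname{tr}R_t\le(1-\theta)\operatorname{tr}(Z_tZ_t^\top). \tag{4}$$

We use nothing else about the truncation. The original algorithm skips it at $t=1$, and then $R_1=0$ also satisfies (4).

The outer iteration starts at $\mathbf X_0$ and updates $\mathbf X\leftarrow\mathbf X+\tau\tilde s$ by backtracking. For fixed $\alpha\in(0,\frac12]$ and $\beta\in(0,1)$, the step $\tau$ is the first of $1,\beta,\beta^2,\dots$ with

$$f(\mathbf X+\tau\tilde s)\le f(\mathbf X)+\alpha\tau\nabla^\top\tilde s. \tag{5}$$

It is an *inexact Newton method* (Dembo et al., 1982) if $\|H\tilde s+\nabla\|\le\eta\|\nabla\|$ at every iterate, for a fixed $\eta<1$.

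### 3.2 Stability and Convergence

**Theorem 3.1.** *Let $\delta=c(1-\theta)$. The following hold throughout $S$.*

1. *For every $\theta$, Algorithm 1 computes the linear map $\nabla\mapsto\tilde s=-\tilde H^{-1}\nabla$, where $\tilde H$ is symmetric, $\tilde H\preceq H$, and*
$$\|\tilde H-H\|\le c(1-\theta).$$
2. *If $\theta>1-m/(2c)$, then $\tilde H\succ0$, the vector $\tilde s$ is a descent direction whenever $\nabla\ne0$, and*
$$\|H\tilde s+\nabla\|\le\eta\|\nabla\|,\qquad\eta=\frac{\delta}{m-\delta}<1.$$
*The resulting inexact Newton method converges to $\mathbf X_{\rm MAP}$ at a geometric rate.*

*Proof.* **Part 1.** Put $\hat M_t=\tilde D_t+O_tQ_tO_t^\top\succ0$. Inserting (2) and the definitions of $O_t,Q_t,C_{t-1}$ gives

$$\hat M_t=G_t-E_{t-1}C_{t-1}E_{t-1}^\top. \tag{6}$$

Step 3 is the Woodbury formula for $\hat M_t^{-1}$: it says that $Z_tZ_t^\top=\tilde D_t^{-1}-\hat M_t^{-1}$. Hence $C_t=\hat M_t^{-1}+R_t\succeq\hat M_t^{-1}\succ0$ for every $t$. Since inversion reverses the semidefinite order, (6) and (4) give

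$$0\prec C_t^{-1}\preceq\hat M_t\preceq G_t,\qquad \|R_t\|\le\operatorname{tr}R_t\le(1-\theta)\operatorname{tr}\tilde D_t^{-1}.$$

Therefore

$$\Delta_t:=\hat M_t-C_t^{-1}\succeq0,\qquad \|\Delta_t\|=\|\hat M_tR_tC_t^{-1}\|\le\|G_t\|^2\|R_t\|\le\delta. \tag{7}$$

Now substitute the backward sweep, $\tilde q_t=\tilde s_t+C_tE_t^\top\tilde s_{t+1}$, into the forward sweep, $-\nabla_t=C_t^{-1}\tilde q_t+E_{t-1}\tilde q_{t-1}$:

$$-\nabla_t=E_{t-1}\tilde s_{t-1}+\big(C_t^{-1}+E_{t-1}C_{t-1}E_{t-1}^\top\big)\tilde s_t+E_t^\top\tilde s_{t+1}. \tag{8}$$

By (6), the matrix in parentheses is $G_t-\Delta_t$. Thus $\tilde H\tilde s=-\nabla$ for $\tilde H=H-\operatorname{blkdiag}\{\Delta_1,\dots,\Delta_T\}$. This holds for every input vector $\nabla$, so $\tilde H$ is invertible, and (7) proves part 1.

**Part 2.** Here $\delta<m/2$. With $\mu=m-\delta$, part 1 gives

$$\mu I\preceq\tilde H\preceq\Lambda I. \tag{9}$$

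Hence $\|H\tilde s+\nabla\|=\|(H-\tilde H)\tilde s\|\le(\delta/\mu)\|\nabla\|$. Moreover, $\gamma:=-\nabla^\top\tilde s=\tilde s^\top\tilde H\tilde s=\nabla^\top\tilde H^{-1}\nabla$ is at least $\mu\|\tilde s\|^2$ and at least $\|\nabla\|^2/\Lambda$. So $\tilde s$ is a descent direction when $\nabla\ne0$.

For convergence, take $\mathbf X\in S$ with $\nabla\ne0$. Inequality (5) is strict for small $\tau>0$ and fails for large $\tau$, since $f$ is bounded below. Let $\tau_*>0$ be the first point of equality. Every step in $(0,\tau_*]$ satisfies (5) and so stays in $S$. Taylor's theorem gives

$$(1-\alpha)\tau_*\gamma\le\tfrac12\Lambda\tau_*^2\|\tilde s\|^2\le\frac{\Lambda\tau_*^2\gamma}{2\mu},$$

so $\tau_*\ge\mu/\Lambda$. Backtracking therefore accepts a step of at least $\beta\mu/\Lambda$, and $f$ decreases by at least $\alpha\beta\mu\|\nabla\|^2/\Lambda^2$. Since $H\succeq mI$ on the segment from $\mathbf X$ to $\mathbf X_{\rm MAP}$, Taylor expansion at its two ends gives

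$$\frac m2\|\mathbf X-\mathbf X_{\rm MAP}\|^2\le f(\mathbf X)-f(\mathbf X_{\rm MAP})\le\frac{\|\nabla\|^2}{2m}.$$

By the right inequality, each iteration multiplies $f(\mathbf X)-f(\mathbf X_{\rm MAP})$ by at most $1-2\alpha\beta m\mu/\Lambda^2<1$. By the left inequality, the iterates converge geometrically. $\square$

## 4 Choice of Threshold and Step Size

Theorem 3.1 contains both assertions of the original theorem. The following remarks are complements, and its proof uses none of them.

**Remark 4.1 (Arbitrary thresholds).** The proofs of descent and convergence need only (9) with some $\mu>0$, and such a $\mu$ exists for every $\theta$. Indeed, by (8) the pivots of $\tilde H$ are $C_t^{-1}\succeq\tilde D_t$. Hence $\tilde H\succ0$ and $\det\tilde H\ge\det P$. As $\tilde H\preceq\Lambda I$, we may take $\mu=\Lambda^{1-dT}\min_S\det P$. The iteration thus converges for every threshold and every starting point. A threshold near one is used only for the residual bound and the better rate.

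**Remark 4.2 (Unit steps).** In the setting of part 2, no line search is needed near the solution. Write $e=\mathbf X-\mathbf X_{\rm MAP}$, so that $\nabla=He+o(\|e\|)$. Then
$$\|e+\tilde s\|=\|\tilde H^{-1}(\tilde He-\nabla)\|\le(\eta+o(1))\|e\|.$$

**Remark 4.3 (Sharpness).** The bound in part 1 cannot be improved by a universal factor. Take $d=T=2$, $E_1=0$, $G_t=I$ and $D_t=\operatorname{diag}\{\epsilon,1-\epsilon\}$ with $\epsilon$ small. Then $c=1/(\epsilon(1-\epsilon))$ satisfies (3), and $Z_tZ_t^\top=\operatorname{diag}\{(1-\epsilon)/\epsilon,\ \epsilon/(1-\epsilon)\}$. For $1-\theta=\epsilon^2/(1-\epsilon)^2$, exactly the second eigenvalue is discarded. The error is $\|\tilde H-H\|=\epsilon$, and the bound is $\epsilon/(1-\epsilon)^3$.

**Remark 4.4 (Dependence on the dimension).** The constant $c$ involves no sum over time, but the trace in (3) can grow with $d$. This can be avoided. Suppose that on $S$ we have $P\succeq pI$ with $p>0$, and $\operatorname{tr}J_t\le j$, where $J_t=B_t^\top W_t^{-1}B_t$. Then Theorem 3.1 also holds with $c=j(\Lambda/p)^3$.

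To see this, put $N_t=O_tQ_tO_t^\top$ and $A_t=E_t\tilde D_t^{-1}$. Step 3 gives $Z_tZ_t^\top\preceq\tilde D_t^{-1}N_t\tilde D_t^{-1}$, and so $N_{t+1}\preceq J_{t+1}+A_tN_tA_t^\top$. By block elimination, the diagonal blocks $V_t\preceq I/p$ of $P^{-1}$ satisfy $V_t=\tilde D_t^{-1}+A_t^\top V_{t+1}A_t$. Since $\tilde D_t^{-1}\succeq I/\Lambda\succeq(p/\Lambda)V_t$, we obtain
$$\operatorname{tr}(V_{t+1}N_{t+1})\le j/p+(1-p/\Lambda)\operatorname{tr}(V_tN_t).$$
Starting from $N_1=J_1$, induction gives $\operatorname{tr}(V_tN_t)\le j\Lambda/p^2$. Finally $\tilde D_t^{-2}\preceq\tilde D_t^{-1}/p\preceq V_t/p$, so $\operatorname{tr}(Z_tZ_t^\top)\le j\Lambda/p^3$. Using this in (4), and $\|G_t\|\le\Lambda$ in (7), proves the claim.

## 5 Discussion

We proved the stability and convergence of the LRBT algorithm from two matrix inequalities at a single time step and one substitution. The proof dispenses with the contraction hypothesis, the comparison with the exact recursion, the separate proof of positive definiteness, and the general convergence theory of inexact Newton methods. Decay of old measurements remains relevant to the cost of the algorithm, since it keeps the retained ranks small. Like the original theorem, ours makes no claim about those ranks.

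Several ingredients have precedents. The block-diagonal form of $H-\tilde H$ is equation (14) of Pnevmatikakis and Paninski (2012), and the use of $H-\tilde H$ to bound the Newton residual is also theirs. Block-diagonal remainders are classical for incomplete block factorizations (Concus et al., 1985). Xia and Gu (2010) use the semidefinite sign of a truncation error to prevent breakdown in approximate Cholesky factorization, and Pförtner et al. (2025) model the truncation of a covariance downdate as added noise. Aravkin et al. (2013, Theorem 4.2) bound the pivots of the exact recursion by the spectrum of the full matrix. The line-search estimate is the textbook one (Boyd and Vandenberghe, 2004, Ch. 9), and Remark 4.2 is an instance of the local theory of Dembo et al. (1982). Our contribution is the bound (7), which holds regardless of earlier truncations, and the reduction of the whole theorem to it.
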